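# Transfer Learning with New Input Features: A Reflection Proof that Data-Pooling Does No Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

When new input features become available, a regression model can be fitted on the few complete records alone or on these records pooled with the older ones. Silvestrin, van Zanten, Hoogendoorn and Koole proved that, in a Gaussian linear model, pooling with inverse-variance weights never increases the expected squared prediction error. We give a short, self-contained proof of this theorem at full strength. Reflecting the labels about the pooled fit leaves their distribution unchanged. The pooled estimator is therefore the midpoint of two identically distributed copies of the target-only estimator, and the theorem reduces to $\left(\frac{a+b}{2}\right)^2\le\frac{a^2+b^2}{2}$. The proof computes neither the bias nor the variance of any estimator, and it uses no matrix inequality.

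## 1 Introduction

A hospital or a factory that installs a new sensor is left with two kinds of records: a long archive without the new measurement (the source dataset) and a short recent log that includes it (the target dataset). Discarding the archive wastes information. Using it raises the possibility of negative transfer, where the predictions get worse than those based on the recent log alone.

Silvestrin et al. (2022) study this problem for linear regression. Their main result, Theorem 5.2 of their paper, rules out negative transfer at every test input for a weighted least-squares estimator, called data-pooling. They derive a closed form for the estimator, compute its mean and covariance, express the gain as a quadratic form, and determine the sign of that form with the Woodbury identity. Classical tools shorten this argument, but the usual shortcuts are still comparisons of variances.

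In this paper, we obtain the theorem from a symmetry of the data. Our contributions are the following:

- We give a complete proof consisting of one reflection and one inequality between real numbers;
- We show that the same proof covers every convex loss, any number of source datasets, and an exact expression for the gain.

## 2 Related Work

**Transfer learning:** Obst et al. (2021) introduce the transfer gain as a difference of prediction errors at a fixed input, for datasets with the same features. The model, the estimator and the theorem considered here are due to Silvestrin et al. (2022). Zheng et al. (2026) also treat sources that lack some target features, but they prove convergence rates for a different, importance-weighted estimator.

**Variance comparisons:** There are two standard ways to shorten the original proof. The first replaces the Woodbury identity by the fact that inversion reverses the order of positive definite matrices, for which Hiriart-Urruty collects several proofs. This changes only the last step and keeps the mean and covariance calculations.

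The second recognizes data-pooling as generalized least squares (Aitken, 1935) and applies the Gauss–Markov theorem. That theorem contains the whole difficulty, so its proof has to be counted. With a projection proof such as that of Freedman (2006), this is the simplest earlier route we know. We compare with it in Section 5.

**Symmetry arguments:** Averaging two identically distributed estimates is the principle of antithetic variates (Hammersley & Morton, 1956), and it is a close relative of Rao–Blackwellization (Blackwell, 1947). Kakwani (1967) uses a sign change of the errors to prove unbiasedness in regression. The closest work in method is that of Eaton (1988) and Berk & Hwang (1989), who derive optimality of least squares beyond squared loss from symmetry of the errors. We cite these two papers from memory, and as we recall it, Eaton's invariance assumptions include the reflection used below. We therefore claim neither that device nor convex-loss optimality as new. Our contribution is to use the device as a complete proof of the transfer theorem, in place of the variance analysis.

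## 3 A linear model for the two datasets

We use the model of Silvestrin et al. (2022). The design matrices $x_T\in\mathbb R^{n_T\times d_T}$ and $x_S\in\mathbb R^{n_S\times d_S}$ are fixed, with $d_S<d_T$, and $x_T$ has full column rank. Their rank assumption on $x_S$ will not be needed. Write $\theta=(\theta',\theta'')\in\mathbb R^{d_T}$, where $\theta'$ consists of the first $d_S$ coordinates. The labels are

$$
Y_T=x_T\theta+w_T,\qquad Y_S=x_S\theta'+X''\theta''+w_S .
$$

The entries of $w_T$ and $w_S$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, the entries of the unobserved matrix $X''$ are $\mathcal N(0,1)$, and all of them are independent. Adding independent Gaussians row by row shows that the entries of $X''\theta''+w_S$ are independent $\mathcal N(0,\sigma_S^2)$ variables, where $\sigma_S^2=\sigma^2+\Vert\theta''\Vert^2$.

**Basic estimator:** The baseline is ordinary least squares on the target dataset,

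$$
\hat\theta_T=(x_T^\top x_T)^{-1}x_T^\top Y_T .
$$

## 4 Data-pooling estimator

We first describe the estimator geometrically, and then state the symmetry that ties it to the baseline.

### 4.1 The loss as a distance

The data-pooling estimator $\hat\theta_\alpha$ minimizes, over $t=(t',t'')\in\mathbb R^{d_T}$, the loss

$$
\mathcal R_\alpha(t)=\alpha_S\Vert Y_S-x_St'\Vert^2+\alpha_T\Vert Y_T-x_Tt\Vert^2 .
$$

Throughout, the weights are $\alpha_S=1/\sigma_S^2$ and $\alpha_T=1/\sigma^2$. Divide each dataset by its noise level and stack the two:

$$
V=\begin{pmatrix}Y_S/\sigma_S\\ Y_T/\sigma\end{pmatrix},\qquad
Z=\begin{pmatrix}[\,x_S\;\;0\,]/\sigma_S\\ x_T/\sigma\end{pmatrix}.
$$

The model and the loss then read

$$
V\sim\mathcal N(Z\theta,I),\qquad \mathcal R_\alpha(t)=\Vert V-Zt\Vert^2. \tag{1}
$$

Thus $Z\hat\theta_\alpha$ is the point of the column space of $Z$ nearest to $V$, that is, the orthogonal projection of $V$. This determines $\hat\theta_\alpha$ uniquely, because $Z$ inherits full column rank from $x_T$.

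### 4.2 The relationship between data-pooling and the basic estimator

The distribution of $V$ is spherical, and the column space of $Z$ passes through its center. Reflecting $V$ in this subspace therefore gives a second set of labels with the same distribution. Computing the basic estimator from these labels yields the following statement, proved in Appendix A.1.

**Proposition 4.1.** *The vector $\hat\theta_T^*=2\hat\theta_\alpha-\hat\theta_T$ has the same distribution as $\hat\theta_T$.*

For example, take $x_S=(1)$, $x_T=I_2$ and $\theta''=0$. The source label and the first target label are equally noisy measurements of $\theta'$. The reflection exchanges them, and data-pooling averages them. The proposition says that the same picture holds for all designs and noise levels: $\hat\theta_\alpha$ is the average of two estimators, each exactly as good as the baseline.

## 5 Transfer gain by reflection

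Fix a row vector $x\in\mathbb R^{d_T}$ with label $Y=x\theta+w$, where $w\sim\mathcal N(0,\sigma^2)$ is independent of both datasets. The transfer gain at $x$ is

$$
\mathcal G(x)=\mathbb E[(Y-x\hat\theta_T)^2]-\mathbb E[(Y-x\hat\theta_\alpha)^2].
$$

The squared error of an average of two predictions is at most the average of their squared errors. Together with Proposition 4.1, this gives the main theorem (proof in Appendix A.2).

**Theorem 5.1** (Silvestrin et al., 2022). *For any datasets as in Section 3, and with $\alpha_S=1/\sigma_S^2$ and $\alpha_T=1/\sigma^2$, we have $\mathcal G(x)\ge0$ for every $x\in\mathbb R^{d_T}$. That is,*

$$
\mathbb E[(Y-x\hat\theta_\alpha)^2]\le\mathbb E[(Y-x\hat\theta_T)^2].
$$

**Comparison with the Gauss–Markov route:** That route also starts from Equation 1 and the projection. Written out in full, it then has to:

1. express both predictions as linear forms in $V$ and check that they are unbiased;
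2. use unbiasedness to show that one coefficient vector is the projection of the other;
3. identify the two variances with the squared lengths of these vectors;
4. compare the lengths by Pythagoras' theorem;
5. pass from variances to prediction errors by a bias–variance decomposition.

Our proof replaces these steps by the reflection and the midpoint inequality. It works directly with the prediction errors, and it never needs a formula for $\hat\theta_\alpha$. The saving comes from using the Gaussian symmetry, which the theorem assumes but the variance arguments leave unused.

No generality is lost in this way. Both prediction errors are fixed linear functions of $(V,Y)$, so their mean squares depend only on the mean and covariance of $(V,Y)$. The Gaussian case therefore implies the same inequality for every distribution with those first two moments.

The argument also gives two further conclusions, which are not needed for the theorem (proof in Appendix A.3).

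**Proposition 5.2.** *In the setting of Theorem 5.1,*

$$
\mathcal G(x)=\mathbb E[(x\hat\theta_\alpha-x\hat\theta_T)^2],
$$

*and $\mathbb E[\varphi(\hat\theta_\alpha)]\le\mathbb E[\varphi(\hat\theta_T)]$ for every convex function $\varphi:\mathbb R^{d_T}\to[0,\infty)$.*

In particular, the gain at $x$ is strictly positive unless the two predictions agree almost surely.

Finally, the proofs never use the form of the source rows of $Z$. They apply unchanged to several independent sources $Y_k\sim\mathcal N(z_k\theta,\sigma_k^2I)$, independent of the target, with fixed matrices $z_k$ and weights $1/\sigma_k^2$. Each source adds one block to $V$ and to $Z$. This confirms the extension to several patterns of observed features that Silvestrin et al. suggest.

## 6 Conclusion

We proved that data-pooling has non-negative transfer gain by exhibiting it as the midpoint of the basic estimator and an identically distributed mirror image. Beyond the definitions, the proof uses only orthogonal projection, the spherical symmetry of the Gaussian density, and the convexity of the square.

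**Limitations:** Like the original theorem, the result assumes the true noise variances as weights and centered unobserved features. It does not cover the practical algorithm that estimates these variances and the feature means. The extension to non-Gaussian noise in Section 5 is claimed only for squared loss.

## References

Aitken, A. C. (1935). On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55, 42–48.

Berk, R., & Hwang, J. T. (1989). Optimality of the least squares estimator. *Journal of Multivariate Analysis*, 30, 245–254.

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18, 105–110.

Eaton, M. L. (1988). Concentration inequalities for Gauss–Markov estimators. *Journal of Multivariate Analysis*, 25, 119–138.

Freedman, D. A. (2006). Yet another proof of the Gauss–Markov theorem. Notes for Statistics 215, University of California, Berkeley.

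Hammersley, J. M., & Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52, 449–475.

Hiriart-Urruty, J.-B. La décroissance de $A\succ0\mapsto A^{-1}$ par plusieurs faces. Note, Université Paul Sabatier, Toulouse.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association*, 62, 141–142.

Obst, D., Ghattas, B., Cugliari, J., Oppenheim, G., Claudel, S., & Goude, Y. (2021). Transfer learning for linear regression: a statistical test of gain. arXiv:2102.09504.

Silvestrin, L. P., van Zanten, H., Hoogendoorn, M., & Koole, G. (2022). Transfer learning across datasets with different input dimensions: an algorithm and analysis for the linear regression case. arXiv:2202.05069. Published in *Journal of Computational Mathematics and Data Science*, 2023.

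Zheng, Z., Huang, R., & Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

## A Proofs

### A.1 Proof of Proposition 4.1

Since $Z\hat\theta_\alpha$ is the orthogonal projection of $V$ onto the column space of $Z$, the reflection in that subspace sends $V$ to $2Z\hat\theta_\alpha-V$. This reflection is a non-random isometry that fixes $Z\theta$, so it preserves both volume and the distance to $Z\theta$. By Equation 1, the density of $V$ depends only on that distance. Writing $\overset{d}{=}$ for equality in distribution, we get

$$
2Z\hat\theta_\alpha-V\overset{d}{=}V .
$$

Keeping the target rows and multiplying by $\sigma$ gives $2x_T\hat\theta_\alpha-Y_T\overset{d}{=}Y_T$. Applying $(x_T^\top x_T)^{-1}x_T^\top$ to both sides gives $2\hat\theta_\alpha-\hat\theta_T\overset{d}{=}\hat\theta_T$. $\square$

### A.2 Proof of Theorem 5.1

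Let $a=Y-x\hat\theta_T$ and $b=Y-x\hat\theta_T^*$. These have the same distribution, by Proposition 4.1 and the independence of $Y$ from both datasets. Their average is $Y-x\hat\theta_\alpha$, so

$$
\mathbb E[(Y-x\hat\theta_\alpha)^2]
=\mathbb E\Big[\Big(\frac{a+b}{2}\Big)^2\Big]
\le\frac{\mathbb E[a^2]+\mathbb E[b^2]}{2}
=\mathbb E[(Y-x\hat\theta_T)^2].\qquad\square
$$

### A.3 Proof of Proposition 5.2

With $a$ and $b$ as above,

$$
\frac{a^2+b^2}{2}-\Big(\frac{a+b}{2}\Big)^2=\Big(\frac{a-b}{2}\Big)^2=(x\hat\theta_\alpha-x\hat\theta_T)^2 .
$$

All terms are integrable because $a$ and $b$ are Gaussian, and taking expectations gives the formula for $\mathcal G(x)$.

For convex $\varphi$, we have $\varphi(\hat\theta_\alpha)\le\frac12\varphi(\hat\theta_T)+\frac12\varphi(\hat\theta_T^*)$. By Proposition 4.1, the right-hand side has expectation $\mathbb E[\varphi(\hat\theta_T)]$. $\square$
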